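\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{Noise Stability and Error Correction for Arbitrary BosonSampling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalai and Kindler proved that squared permanents of Gaussian matrices are noise sensitive, and asked which instances of BosonSampling are noise stable. We study arbitrary $n\times m$ matrices. If the rows are orthonormal, then under photon loss or Gaussian noise of rate $\epsilon$ no function of the noisy sample has correlation above $\sqrt{1-\epsilon^2}$ with a function of the ideal sample. Moreover, a function of the ideal sample with min-entropy $H$ can be recovered with probability at most $2\exp(-\epsilon^2H/(8\log_2m))$. Thus no interferometer and classical decoder can protect more than $O(\log m)$ random bits from a constant loss rate. We deduce that such an instance is stable under constant Gaussian noise only if its distribution is close to uniform. If the rows are unit vectors that need not be orthogonal, as Kalai and Kindler allow, the answer is the opposite. For every fixed $\epsilon<1$ there are instances that Gaussian noise hardly changes, and that are as hard to sample approximately as noiseless Gaussian BosonSampling with bounded squeezing.
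\end{abstract}

\section{Introduction}

\paragraph{BosonSampling.}
Let $A$ be an $n\times m$ complex matrix, $m\ge2$, with unit rows. An \emph{outcome} is a vector $s$ of $m$ nonnegative integers with sum $n$, which records the positions of $n$ photons in $m$ modes. Let $A_s$ consist of $s_a$ copies of column $a$ for each $a$, and put $s!=\prod_a s_a!$. BosonSampling \cite{AA} asks for a sample from
\[
p_A(s)\ \propto\ |\per A_s|^2/s!\,.
\]
Following Kalai and Kindler \cite{KK}, we do not always require the rows to be orthogonal. Orthonormal rows describe $n$ single photons sent through a passive interferometer.

\paragraph{Two kinds of noise.}
Fix $0<\epsilon<1$. Under \emph{$\epsilon$-loss} each photon of the sample is deleted independently with probability $\epsilon$. Under \emph{Gaussian $\epsilon$-noise} \cite{KK} the matrix becomes $Y=\sqrt{1-\epsilon}\,A+\sqrt\epsilon\,U$, where $U$ has independent centered complex Gaussian entries of variance $1/m$. The noisy distribution is
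\[
p^\epsilon_A(s)\ \propto\ \E|\per Y_s|^2/s!\,.
\]
Normalizing before averaging gives a variant $\tilde p_A^\epsilon=\E p_Y$, which is always within variation distance $3n^2/\sqrt m$ of $p_A^\epsilon$ (Appendix 1). For orthonormal rows, Gaussian noise is also an operation on the sample: some photons are deleted and as many are added at random (Lemma \ref{l:noise}).

\paragraph{Beyond random matrices.}
The results of \cite{KK} suggested that constant noise makes BosonSampling easy. For Haar-random interferometers and constant loss this is now a theorem \cite{GJ,Lim,AM}. But an interferometer can be designed, and design makes a decisive difference in a neighboring model. Random IQP circuits with noisy outputs are easy to simulate, yet a repetition code built into the circuit lets a classical decoder recover the ideal sample \cite{BMS}. Whether BosonSampling admits error correction was raised in \cite{Lund}, and structured interferometers are left open in \cite{Lim}. In the same spirit, Appendix 3 of \cite{KK} asks for the bosonic states whose noisy distribution stays close to the ideal one.

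\paragraph{Noise sensitivity for every interferometer.}
Our first theorem makes no assumption of randomness, anticoncentration, depth or absence of collisions. A random variable has \emph{min-entropy at least $H$} if each of its values has probability at most $2^{-H}$.

\begin{theorem}\label{t:1}
Let $A$ have orthonormal rows. Let $s\sim p_A$, and let $y$ be obtained from $s$ by $\epsilon$-loss or by Gaussian $\epsilon$-noise.

(i) For all real functions $F,G$,
\[
|\operatorname{Cov}(F(s),G(y))|\le\sqrt{1-\epsilon^2}\,\sqrt{\Var F(s)\Var G(y)} .
\]

(ii) For every $d\ge0$ there is a space of functions, of dimension at most $m^{2d}$ and depending only on $A$ and $d$, with the following property. For every $G$ with $\E|G(y)|^2\le1$, the function $\E[G(y)\mid s]$ is within $(1-\epsilon^2)^{(d+1)/2}$ of this space in $L^2(p_A)$.

(iii) If $F(s)$ has min-entropy at least $H$, then every decoder $G$, however inefficient, satisfies
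\[
\Pr[G(y)=F(s)]\le 2\exp\Big(-\frac{\epsilon^2H}{8\log_2m}\Big).
\]
\end{theorem}

For loss, the constant in (i) is attained, and the exponent in (iii) is optimal up to the factor $O(\log m)$. An experiment with constant loss can therefore reliably deliver only $O(\log m)$ random bits of its ideal sample, however many photons are spent on redundancy. This is far too few to encode a sample from an anticoncentrated distribution on polynomially many bits, such as those used in quantum advantage proposals.

One might ask only that the decoded sample have the right \emph{distribution}. This also fails if the loss may be correlated with the outcome. Call a loss model \emph{$\alpha$-bounded} if, conditioned on $s$, any $j$ given photons are all lost with probability at most $\alpha^j$. The model may otherwise depend on $s$. Repetition codes of logarithmic length, as in \cite{BMS}, withstand errors of this kind when $\alpha$ is a small constant.

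\begin{corollary}\label{c:1}
Let $A$ have orthonormal rows, let $G$ be a deterministic decoder, and let $q$ be a distribution of min-entropy at least $H$. There is a $2\epsilon$-bounded loss model under which the law of $G(y)$ is at variation distance at least $\frac19-\exp(-\epsilon^2H/(16\log_2m))$ from $q$.
\end{corollary}

\paragraph{Noise-stable instances.}
We turn to the question of \cite{KK}. Let $u$ be the uniform distribution on outcomes.

\begin{theorem}\label{t:2}
If $A$ has orthonormal rows, then
\[
\tv(p_A,p_A^\epsilon)\ \ge\ \frac{\epsilon^3}{300}\,\tv(p_A,u)^2 .
\]
\end{theorem}

The constant does not depend on $n$ or $m$. So for interferometers at a fixed noise rate, stability forces the distribution to be nearly uniform, and hence easy to sample. Without orthogonality this principle fails.

A \emph{Gaussian BosonSampling distribution} \cite{Lund,Ham} on $k$ modes is the law of the photon counts when squeezed vacua pass through an interferometer. It has \emph{squeezing at most $\lambda$} if the squeezing parameters satisfy $\tanh r_j\le\lambda$.

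\begin{theorem}\label{t:3}
Fix $\epsilon<1$ and $\lambda<1$. Let $q$ be a Gaussian BosonSampling distribution on $k$ modes with squeezing at most $\lambda$, and let $\delta>0$. There is an explicit $n\times m$ matrix $A$ with unit rows and $n,m\le\mathrm{poly}(k,1/\delta)$ such that:

(i) $p_A^\epsilon$ and $\tilde p_A^\epsilon$ are within variation distance $\delta$ of $p_A$;

(ii) under each of these three distributions, the counts in the first $k$ modes are within variation distance $\delta$ of $q$.
\end{theorem}

Suppose that a classical algorithm samples $p_A^\epsilon$ or $\tilde p_A^\epsilon$ to error $\delta$ in time $\mathrm{poly}(n,m,1/\delta)$, for all matrices with unit rows, at a single noise rate such as $\epsilon=0.99$. Then it also approximately samples \emph{noiseless} Gaussian BosonSampling with bounded squeezing, which is conjectured to be classically hard \cite{Lund,Ham}. Under that conjecture, the picture proposed in \cite{KK} for random matrices does not extend to all the matrices of their model.

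Two limits of these results should be kept in mind. Theorem \ref{t:1} rules out error correction by post-processing, but it is not a classical simulation of lossy BosonSampling. The matrices of Theorem \ref{t:3} do not describe single photons in a passive interferometer, and the noise there is not photon loss.

Section \ref{s:back} reviews earlier work and describes Gaussian noise in terms of photons. Theorems \ref{t:1} and \ref{t:2} are proved in Section \ref{s:orth}, and Theorem \ref{t:3} in Section \ref{s:stable}. The appendices treat the normalization term and extend Theorem \ref{t:1} to squeezed inputs under thermal loss.

\section{Background}\label{s:back}

\subsection{Noisy BosonSampling and error correction}

The low-degree method of \cite{KK} was developed for several noise models in \cite{RSG,Sh,OJF}. Go and Jeong \cite{GJ}, Lim \cite{Lim}, and Angrisani and Mhiri \cite{AM} used it to obtain polynomial-time samplers at constant loss for Haar-random interferometers. The last paper also gives a quasipolynomial algorithm for any interferometer whose ideal distribution is polynomially flat. These arguments expand the density of $p_A$ with respect to a fixed reference measure, and they need a bound on its $L^2$ norm. An encoded distribution is concentrated on a sparse set, so such a bound is unavailable exactly where error correction would occur. We instead expand functions of the sample, with $p_A$ itself as the underlying measure.

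With feed-forward, linear optics is universal \cite{KLM}. Berry and Lvovsky \cite{BL} showed that linear optics cannot raise the efficiency of single-photon sources, which concerns output states rather than encoded information. The closest results to Theorem \ref{t:1} that we know of are the following. Output distributions of shallow circuits have expansion \cite{EH}. The gap of a local Hamiltonian yields a Poincar\'e inequality for its measured ground state, with a constant depending on ratios of amplitudes \cite{BGL}. Exchange walks for determinantal measures mix rapidly \cite{AOR}. The idea of detecting a failure of error correction in the state of the lost particles is standard in quantum coding theory \cite{KL}.

\subsection{Polynomials and photon counts}

Give polynomials in $z_1,\dots,z_m$ the inner product of the standard complex Gaussian measure. It is unitarily invariant, and the monomials are orthogonal with $\|z^s\|^2=s!$. For $\phi=\sum\phi_sz^s$ put $w_\phi(s)=s!|\phi_s|^2$, and call $w_\phi/\|\phi\|^2$ the \emph{counting distribution} of $\phi$. The counting distributions of two unit vectors $\phi,\phi'$ are within variation distance $\|\phi-\phi'\|$.

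Identify row $i$ of $A$ with the linear form $A_i(z)=\sum_aA_{ia}z_a$, and put $\psi_A=\prod_iA_i(z)$. The coefficient of $z^s$ in $\psi_A$ is $\per(A_s)/s!$. Hence $p_A$ is the counting distribution of $\psi_A$, and $\|\psi_A\|^2=\per(AA^*)$. A Gaussian BosonSampling distribution with squeezing at most $\lambda$ is the counting distribution of
\begin{equation}\label{e:gbs}
\prod_{j=1}^k\exp(\lambda_jx_j^2/2),\qquad 0\le\lambda_j\le\lambda,
\end{equation}
where $x_1,\dots,x_k$ are orthonormal linear forms in $z_1,\dots,z_k$.

For orthonormal rows we also use the unit vector
\[
\Psi=\frac1{\sqrt{n!}}\sum_{\sigma\in S_n}A_{\sigma(1)}\otimes\cdots\otimes A_{\sigma(n)}\ \in(\C^m)^{\otimes n}.
\]
The squared moduli of its coordinates give the law of a sample from $p_A$ whose photons are listed in random order.

\subsection{Gaussian noise as deletion and addition}

A \emph{P\'olya step} adds a photon to a configuration $s$ of $j$ photons, choosing mode $a$ with probability $(s_a+1)/(m+j)$. Equivalently, it chooses a uniform mode with probability $m/(m+j)$, and otherwise copies the position of a uniformly chosen photon. Put
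\[
\tau=\frac\epsilon{1-\epsilon},\qquad \kappa_L=\prod_{j=n-L}^{n-1}\Big(1+\frac jm\Big),
\]
and let $A\setminus R$ denote $A$ with the rows in $R$ removed. The equivalence of Gaussian noise with loss followed by dark counts is due to Shchesnovich \cite{Sh}. We need an exact form for general rows.

\begin{lemma}\label{l:noise}
A sample from $p_A^\epsilon$ is obtained as follows. Choose $R\subseteq[n]$ with probability proportional to $\tau^{|R|}\kappa_{|R|}\|\psi_{A\setminus R}\|^2$, sample from $p_{A\setminus R}$, and make $|R|$ P\'olya steps.

If the rows are orthonormal, it is equivalent to sample from $p_A$, delete $L$ uniformly chosen photons, and make $L$ P\'olya steps. Here $L$ is independent of the sample and stochastically dominates $\mathrm{Bin}(n,\epsilon)$.
\end{lemma}

\begin{proof}
We have $\psi_Y=(1-\epsilon)^{n/2}\sum_R\tau^{|R|/2}\psi_{A\setminus R}\prod_{i\in R}U_i(z)$. The law of $U$ is unchanged when a row is multiplied by a phase, so distinct sets $R$ contribute no cross terms to $\E w_{\psi_Y}$. If $\phi$ is homogeneous of degree $j$ and independent of $U_i$, then
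\[
\E\, w_{U_i\phi}(s)=\frac1m\sum_a s_a\,w_\phi(s-e_a).
\]
This is $1+j/m$ times the result of a P\'olya step applied to $w_\phi$. Iterating gives the first claim.

For orthonormal rows all the norms are $1$. So $R$ is uniform given its size $L$, and $\Pr[L]\propto\binom nL\tau^L\kappa_L$. Since $\kappa_L$ is nondecreasing, $L$ dominates the binomial law. Group the terms of $\Psi$ by the set $R$ of rows that occupy the last $L$ factors. Different sets give orthogonal vectors in those factors, so the law of the first $n-L$ photons is the average of $p_{A\setminus R}$ over $|R|=L$.
\end{proof}

This is the coupling of $s$ and $y$ meant in Theorem \ref{t:1} for Gaussian noise.

\section{Noise sensitivity: orthonormal rows}\label{s:orth}

Both kinds of noise can now be described in one way. List the photons in random order and discard the last $L$, where $L$ dominates $\mathrm{Bin}(n,\epsilon)$. Then produce $y$ from the remaining photons and independent randomness. We write
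\[
TG(s)=\E[G(y)\mid s],\qquad\theta=1-\epsilon^2 .
\]

\paragraph{The degree of a state.}
Extend the rows of $A$ to an orthonormal basis $v_1,\dots,v_m$ of $\C^m$. Put $r_i=1$ for $i\le n$ and $r_i=0$ for $i>n$. For a vector $t$ of nonnegative integers with sum $n$, let $\Psi_t$ be the normalized sum of all tensors $v_{i_1}\otimes\cdots\otimes v_{i_n}$ in which each $i$ occurs $t_i$ times. The $\Psi_t$ form an orthonormal basis of the symmetric tensors, and $\Psi_r=\Psi$. Define
\[
\deg t=\sum_i(t_i-r_i)_+ ,
\]
the number of photons that must be moved to turn $r$ into $t$. Let $P_d$ be the projection on the span of the $\Psi_t$ of degree $d$, and define $P_{\le d}$ and $P_{>d}$ accordingly. Each move is specified by two indices, and trivial moves may be allowed, so
\begin{equation}\label{e:rank}
\operatorname{rank}P_{\le d}\le m^{2d}.
\end{equation}

\paragraph{The weight of a function on degree $d$.}
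A function $F$ of the outcome acts on $(\C^m)^{\otimes n}$ by multiplication in the standard basis, and it preserves symmetric tensors. Set
\[
W_d(F)=\|P_dF\Psi\|^2 .
\]
Then $\sum_dW_d(F)=\E|F(s)|^2$. Also $W_0(F)=|\E F(s)|^2$, because $\Psi$ is the only basis vector of degree zero. These weights take the place of the Hermite weights in \cite{KK}. They do not diagonalize the noise, but the noise still suppresses them exponentially.

\begin{proposition}\label{p:main}
For every function $G$,
\[
\sum_d\theta^{-d}\,W_d(TG)\ \le\ \E|G(y)|^2 .
\]
\end{proposition}

\begin{proof}
Let $G_L$ be the conditional expectation of $G(y)$ given $L$ and the first $n-L$ photons. It acts by multiplication on the first $n-L$ tensor factors. If $\Phi$ is a symmetric tensor, then the coordinatewise product $\overline\Phi\Psi$ is symmetric, so $G_L$ can be averaged over all orderings. Hence
\[
\langle\Phi,(TG)\Psi\rangle=\E_L\langle\Phi,G_L\Psi\rangle,
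\qquad \E_L\|G_L\Psi\|^2\le\E|G(y)|^2 .
\]

We now test the discarded photons. Let $\Pi_L$ be the projection on the span of those $v_{i_1}\otimes\cdots\otimes v_{i_n}$ in which each $i$ occurs at most $r_i$ times among the last $L$ indices. It acts only on the last $L$ factors, so it commutes with $G_L$. It also fixes $\Psi$. Therefore $\langle\Phi,G_L\Psi\rangle=\langle\Pi_L\Phi,G_L\Psi\rangle$, and Cauchy--Schwarz gives
\begin{equation}\label{e:cs}
|\langle\Phi,(TG)\Psi\rangle|^2\le\E_L\|\Pi_L\Phi\|^2\cdot\E|G(y)|^2 .
\end{equation}

The vectors $\Pi_L\Psi_t$ are orthogonal for different $t$. Moreover, $\|\Pi_L\Psi_t\|^2$ is the probability that $L$ random photons of the configuration $t$ include at most $r_i$ from mode $i$, for every $i$. This probability is nonincreasing in $L$. Its average is thus at most its average for binomial $L$, which is
\[
\prod_i\Pr[\mathrm{Bin}(t_i,\epsilon)\le r_i].
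\]
For $j\ge1$, the negative binomial formula gives
\begin{align}
\Pr[\mathrm{Bin}(\rho+j,\epsilon)\le\rho]
&=(1-\epsilon)^j\sum_{h=0}^{\rho}\binom{j+h-1}{h}\epsilon^h\nonumber\\
&\le(1-\epsilon)^j(1+\epsilon+\dots+\epsilon^\rho)^j=(1-\epsilon^{\rho+1})^j.\label{e:bin}
\end{align}
Applying this with $\rho=r_i\le1$ shows that $\E_L\|\Pi_L\Psi_t\|^2\le\theta^{\deg t}$. Consequently
\[
\E_L\|\Pi_L\Phi\|^2\le\sum_d\theta^d\|P_d\Phi\|^2 .
\]
Take $\Phi=\sum_d\theta^{-d}P_d(TG)\Psi$ in \eqref{e:cs}, and let $S$ be the sum in the proposition. We get $S^2\le S\cdot\E|G(y)|^2$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:1}}

\paragraph{The correlation.}
If $\E G(y)=0$, then $W_0(TG)=0$, and the proposition gives $\E|TG|^2\le\theta\,\E|G|^2$. Part (i) follows by Cauchy--Schwarz. In particular, for real $F$ and $G$,
\begin{equation}\label{e:poinc}
\E\,(F(s)-G(y))^2\ \ge\ \epsilon^2\Var F(s).
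\end{equation}

\paragraph{Approximation in a small space.}
The proposition also gives
\begin{equation}\label{e:tail}
\|P_{>d}(TG)\Psi\|^2\le\theta^{d+1}\,\E|G(y)|^2 .
\end{equation}
Consider the functions $\Phi/\Psi$ on the support of $p_A$, where $\Phi$ is in the range of $P_{\le d}$. By \eqref{e:rank} and \eqref{e:tail}, this space has the property in (ii).

\paragraph{Recovering a label.}
We prove a slightly stronger form of (iii), which allows both labels to be random or undefined. Let $f_b(s)$ and $g_b(y)$ be nonnegative functions indexed by labels $b$. Assume that $\sum_bf_b\le1$, that $\sum_bg_b\le1$, and that $\E f_b\le2^{-H}$ for every $b$. We claim that
\begin{equation}\label{e:label}
\sum_b\E f_b(s)g_b(y)\le2\exp\Big(-\frac{\epsilon^2H}{8\log_2m}\Big).
\end{equation}
For any unit vector $\Phi$,
\[
\sum_b|\langle\Phi,f_b\Psi\rangle|^2\le\sum_b\langle\Phi,f_b\Phi\rangle\,\E f_b\le2^{-H}.
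\]
Summing over an orthonormal basis of the range of $P_{\le d}$ gives
\[
\sum_b\|P_{\le d}f_b\Psi\|^2\le m^{2d}2^{-H}.
\]
The left side of \eqref{e:label} equals $\sum_b\langle f_b\Psi,(Tg_b)\Psi\rangle$. Split each inner product using $P_{\le d}+P_{>d}$, and apply Cauchy--Schwarz over $b$. Since $\sum_b\E f_b^2\le1$ and $\sum_b\E g_b^2\le1$, the last display and \eqref{e:tail} bound the sum by
\[
m^d2^{-H/2}+\theta^{(d+1)/2}.
\]
For $d=\lfloor H/(4\log_2m)\rfloor$, each term is at most $\exp(-\epsilon^2H/(8\log_2m))$. \qed

\paragraph{Proof of Corollary \ref{c:1}.}
Let $y,y'$ be independent $\epsilon$-lossy copies of the same $s$, and put $c=\Pr[G(y)=G(y')]$. Averaging over a uniformly random set of labels shows that some set $B$ satisfies
\[
\Pr[G(y)\notin B,\ G(y')\in B]\ge(1-c)/4 .
\]
Consider the loss model that outputs $y$ if $G(y)\in B$, and $y'$ otherwise. It loses any $j\ge1$ given photons with probability at most $2\epsilon^j$, so it is $2\epsilon$-bounded. Compared with $\epsilon$-loss, it raises the probability of $B$ by at least $(1-c)/4$. If $\delta$ is the larger of the distances from $q$ under these two models, then $8\delta\ge1-c$.

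Call a label heavy if $G(y)$ takes it with probability above $2^{-H/2}$. There are at most $2^{H/2}$ heavy labels, so $G(y)$ is heavy with probability at most $\delta+2^{-H/2}$. On the other labels apply \eqref{e:label} with $H/2$, taking $f_b(s)=\Pr[G(y')=b\mid s]$ and $g_b=\mathbf 1[G=b]$. This gives
\[
c\le\delta+3\exp\big(-\epsilon^2H/(16\log_2m)\big),
\]
and the corollary follows. \qed

\subsubsection*{Proof of Theorem \ref{t:2}}

Write $p=p_A$. Let $K$ be the Markov kernel in the second part of Lemma \ref{l:noise}, so that $p_A^\epsilon=pK$. Put $\delta=\tv(p,pK)$ and $f=p/u$. We may assume that $\delta\le\epsilon^3/300$. We use a Poincar\'e inequality for $u$ to show that each dyadic range of large values of $f$ carries little mass. Then \eqref{e:poinc} shows that all these ranges together carry little mass.

\paragraph{The uniform measure.}
Starting from no photons, $n$ P\'olya steps produce an exchangeable sequence whose counts have law $u$. The kernel $K$ resamples $L$ random entries of this sequence given the others. Hence $\omega(s,s')=u(s)K(s,s')$ is symmetric.

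Take two outcomes, listed so as to differ in $D$ positions, and run $K$ on both with the same random choices. A P\'olya step copies an existing photon with probability at most $1/2$, since $m\ge n$. So the expected fraction of disagreements never exceeds $D/n$, and each added photon disagrees with probability at most $D/(2n)$. The expected number of disagreements at the end is at most
\[
D\big(1-\E L/(2n)\big)\le D(1-\epsilon/2).
\]
Thus $K$ contracts Lipschitz constants by the factor $1-\epsilon/2$, and the same bound holds for the eigenvalue of every nonconstant eigenfunction. Define
\[
\mathcal E(g,g')=\tfrac12\sum_{s,s'}\omega(s,s')(g(s)-g(s'))(g'(s)-g'(s')).
\]
Then $\mathcal E(g,g)\ge\frac\epsilon2\Var_ug$. If $g$ is $f$ clipped to an interval $[a,b]$, then
\[
\mathcal E(g,g)\le\mathcal E(f,g)=\sum_s(p-pK)(s)g(s)\le\delta(b-a).
\]
Therefore
\begin{equation}\label{e:clip}
\Var_ug\le2\delta(b-a)/\epsilon .
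\end{equation}

\paragraph{One dyadic range.}
Let $h(t)=p(f>t)$. For $t\ge4$, clip $f$ to $[t/2,t]$. The function $g-t/2$ vanishes outside a set of $u$-measure at most $1/2$, so
\[
\Var_ug\ge\tfrac12\E_u(g-t/2)^2\ge t^2u(f>t)/8 .
\]
By \eqref{e:clip},
\begin{equation}\label{e:shell}
h(t)-h(2t)\le2t\,u(f>t)\le16\delta/\epsilon\qquad(t\ge4).
\end{equation}

\paragraph{All large values.}
Let $S=\{f>t\}$. The probabilities that the noise takes a sample from $p$ out of $S$, and into $S$, are respectively
\[
O=\sum_{s\in S,\,s'\notin S}\omega(s,s')f(s),\qquad
I=\sum_{s\in S,\,s'\notin S}\omega(s,s')f(s') .
\]
We have $0\le O-I=p(S)-pK(S)\le\delta$. If $f(s)>2t$ and $s'\notin S$, then $f(s)\le2(f(s)-f(s'))$. Such terms contribute at most $2\delta$ to $O$, and the other terms contribute at most $h(t)-h(2t)$. Apply \eqref{e:poinc} with $F=G=\mathbf 1_S$, and then \eqref{e:shell}:
\[
\epsilon^2h(t)(1-h(t))\le O+I\le2O\le36\delta/\epsilon\qquad(t\ge4).
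\]
Since $36\delta/\epsilon^3<3/16$, the sequence $h(4),h(8),h(16),\dots$ avoids $[1/4,3/4]$. It tends to zero, and by \eqref{e:shell} its steps are smaller than $1/2$. Hence $h(4)<1/4$, and so $h(4)\le48\delta/\epsilon^3$.

Finally let $g=\min(f,4)$. Then $\E_u|f-g|\le h(4)$, and $\Var_ug\le8\delta/\epsilon$ by \eqref{e:clip}. Thus
\[
\tv(p,u)\le h(4)+\tfrac12\sqrt{\Var_ug}\le\frac{48\delta}{\epsilon^3}+\sqrt{\frac{2\delta}\epsilon}\le5\sqrt{\frac\delta{\epsilon^3}}\,. \qquad\qed
\]

\subsection{Discussion}

\paragraph{Sharpness.}
Send two photons through a balanced beam splitter. The outcome is $(2,0)$ or $(0,2)$; let $F=\pm1$ say which. Let $G=F$ if a photon survives, and $G=0$ otherwise. This gives equality in Theorem \ref{t:1}(i). With $H$ disjoint copies, $H$ bits are recovered with probability at least $(1-\epsilon^2)^H$. A single photon spread evenly over $m$ modes carries $\log_2m$ bits with probability $1-\epsilon$, so the logarithm in (iii) cannot be removed.

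\paragraph{Post-selection.}
Inequality \eqref{e:label} allows the decoder to reject. It bounds the probability of accepting and being right, so discarding runs does not avoid the exponential cost.

\paragraph{Several photons in an input mode.}
Suppose that any two rows are equal or orthogonal, and that each occurs at most $\rho$ times. Let $r_i$ be the multiplicities, and take $\Psi=\Psi_r$. By \eqref{e:bin}, the proofs of Theorem \ref{t:1} for loss and of Corollary \ref{c:1} go through with $\epsilon^{\rho+1}$ in place of $\epsilon^2$.

\paragraph{Resampling two photons.}
Run the proof of Proposition \ref{p:main} with $L=2$ fixed. Every $\Psi_t$ of positive degree fails the test with probability at least $1/\binom n2$. So for every interferometer, the chain that resamples two random photons from their conditional law under $p_A$ has spectral gap at least $1/\binom n2$. Implementing its steps requires permanents.

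\section{Noise stability: repeated rows}\label{s:stable}

Gaussian noise replaces rows of the matrix. The probability of a replacement is weighted by the norm of the remaining product, and this protects repeated rows: only $O(1)$ copies of a row are replaced on average, however many there are. We use repeated rows to build a state that changes little when a few of them are removed. The state is a condensate with squeezed fluctuations, of a kind familiar from the pair theory of the Bose gas \cite{GA}.

\paragraph{The matrix.}
Let $q$ be given by \eqref{e:gbs}. Choose integers $Q\ge1$, $n\ge6k^2Q^2$ and $m\ge2n$. Call the modes $k+1,\dots,m$ the \emph{background}, and put $x_0=(m-k)^{-1/2}\sum_{a>k}z_a$. The rows of $A$ form $2k+1$ groups:
\begin{itemize}
\item for each $j\le k$ and each sign, $Q$ copies of the unit vector proportional to
\[
x_0\pm i\sqrt{n\lambda_j/(2Q)}\;x_j\,;
\]
\item $n-2kQ$ copies of $x_0$.
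\end{itemize}
Let $q^*$ be the following distribution. Draw the counts $\sigma$ in the first $k$ modes from $q$, and place $(n-|\sigma|)_+$ further photons independently and uniformly in the background. We show that $p_A$, $p_A^\epsilon$ and $\tilde p_A^\epsilon$ are all close to $q^*$. Implied constants depend only on $\lambda$.

\subsubsection*{Proof of Theorem \ref{t:3}}

\paragraph{Few rows are replaced.}
For a unit linear form $\ell$ and any polynomial $\phi$,
\begin{equation}\label{e:bose}
\|\ell^{h+1}\phi\|^2\ge(h+1)\|\ell^h\phi\|^2 .
\end{equation}
Indeed, by unitary invariance we may take $\ell=z_1$. Multiplication by $z_1$ multiplies the weight of $z^s$ by $s_1+1$, and $s_1\ge h$ for every monomial of $z_1^h\phi$.

Let $R$ be the random set in Lemma \ref{l:noise}. Fix a group of $N$ equal rows, and condition on the part of $R$ outside it. Let $\pi_j$ be the probability that $R$ contains exactly $j$ rows of the group. By \eqref{e:bose} and $\kappa_{L+1}\le2\kappa_L$,
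\[
\frac{\pi_{j+1}}{\pi_j}\le\frac{N-j}{j+1}\cdot\frac{2\tau}{N-j}=\frac{2\tau}{j+1}\qquad(0\le j<N).
\]
Thus $\sum_jj\pi_j\le2\tau$. Summing over the groups,
\begin{equation}\label{e:R}
\E|R|\le6\tau k .
\end{equation}

\paragraph{The remaining rows.}
Fix $R$ with $L=|R|\le\sqrt Q$. Up to a scalar,
\[
\psi_{A\setminus R}=\sum_{t=0}^{2kQ}n^{t/2}x_0^{\,n-L-t}\,\phi^{=t},\qquad
\phi=\prod_{j=1}^k\phi_j(x_j).
\]
Here $\phi^{=t}$ is the part of $\phi$ of degree $t$, and $\phi_j$ is the product of the factors $1\pm i\sqrt{\lambda_j/(2Q)}\,x_j$ over the remaining rows with index $j$.

Under $p_{A\setminus R}$, a pattern $\sigma$ of $t$ photons in the first $k$ modes has probability proportional to $w_\phi(\sigma)\,n^t(n-L-t)!$. Given $\sigma$, the other photons are independent and uniform in the background. Since $L+t\le3kQ$,
\[
1\le\frac{n^t(n-L-t)!}{(n-L)!}\le\Big(1-\frac{3kQ}n\Big)^{-2kQ}=1+O(k^2Q^2/n).
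\]
So the law of $\sigma$ is within $O(k^2Q^2/n)$ of the counting distribution of $\phi$.

\paragraph{Each factor is nearly a squeezed state.}
Write $x=x_j$ and $\zeta=\sqrt{\lambda_j/(2Q)}\,x$. Then
\[
\phi_j=(1+\zeta^2)^{Q-\alpha}(1\pm i\zeta)^\beta\qquad\text{for some }0\le\beta\le\alpha\le L .
\]
The power series $e^{Qv}-(1+v)^{Q-\alpha}$ has nonnegative coefficients. For $v\ge0$ we have $\log(1+v)\ge v-v^2/2$, so the series is at most $e^{Qv}(Lv+Qv^2)$. Also $|(1\pm i\zeta)^\beta-1|\le L|\zeta|e^{L|\zeta|}$. Using $|\zeta|\le|x|/\sqrt Q$ and $L\le\sqrt Q$, we obtain
\begin{align*}
|\phi_j(x)-e^{\lambda_jx^2/2}|
&\le e^{Q|\zeta|^2}\big(L|\zeta|e^{L|\zeta|}+L|\zeta|^2+Q|\zeta|^4\big)\\
&\le\frac{L+1}{\sqrt Q}\,e^{\lambda|x|^2/2}\big(|x|e^{|x|}+|x|^2+|x|^4\big).
\end{align*}
Because $\lambda<1$, the last expression has norm $O((L+1)/\sqrt Q)$ with respect to the density $\pi^{-1}e^{-|x|^2}$. The function $e^{\lambda_jx^2/2}$ has norm at least $1$, so the same bound holds after both functions are normalized. The $x_j$ are independent under the Gaussian measure, so the errors at most add over $j$. Hence the counting distribution of $\phi$ is within $O(k(L+1)/\sqrt Q)$ of $q$.

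\paragraph{The added photons.}
Each P\'olya step is within variation distance $(n+k)/m$ of adding a uniform background photon. Conditioned on $R$, the final sample is therefore within
\[
O\Big(\frac{k(|R|+1)}{\sqrt Q}+\frac{k^2Q^2}n+\frac{n^2}m\Big)
\]
of $q^*$. This bound holds trivially when $|R|>\sqrt Q$. Taking $R=\emptyset$ gives a bound for $p_A$. Averaging with \eqref{e:R} gives one for $p_A^\epsilon$, and Lemma \ref{l:norm} transfers it to $\tilde p_A^\epsilon$. All three distributions are within
\[
O\Big(\frac{k^2(1+\tau)}{\sqrt Q}+\frac{k^2Q^2}n+\frac{n^2}{\sqrt m}\Big)
\]
of $q^*$. Choose $Q$, then $n$, then $m$ so that this is at most $\delta/2$. All three can be taken polynomial in $k$, $1/\delta$ and $1+\tau$. Both parts of the theorem follow. \qed

\medskip\noindent{\bf Remark:} Since $\|\psi_A\|\ge1$ by \eqref{e:bose}, rounding the entries of $A$ to polynomially many bits has a negligible effect. Also, sampling $q^*$ requires only a sample from $q$, so these instances can be approximately sampled by a quantum computer.

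\section{Conclusion}

Whether noise-stable BosonSampling is computationally easy depends on the rows of the matrix. For single photons in an interferometer, a distribution that is stable under constant Gaussian noise must be nearly uniform, and no choice of interferometer lets a classical decoder protect more than $O(\log m)$ random bits from constant loss. For general unit rows, repetition defeats Gaussian noise of any constant rate, and stable instances are as hard as noiseless Gaussian BosonSampling with bounded squeezing.

It remains open whether lossy BosonSampling can be sampled classically for every interferometer. Theorem \ref{t:1} shows that a proof of hardness cannot proceed by recovering an encoded high-entropy part of the ideal sample, as it does for IQP circuits.

\appendix

\section{Appendix 1: The normalization term}

\begin{lemma}\label{l:norm}
For every $n\times m$ matrix $A$ with nonzero rows, $\tv(p_A^\epsilon,\tilde p_A^\epsilon)\le3n^2/\sqrt m$.
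\end{lemma}

\begin{proof}
Rescale so that $Y=A+\sqrt\tau\,U$, and put $Z=\per(YY^*)$. Since $p_A^\epsilon=\E[Zp_Y]/\E Z$, the distance is at most $\E(1-Z/\E Z)_+$. Let $B=AA^*+\tau I$. The proof of Lemma \ref{l:noise} gives
\[
\E Z=\sum_R\tau^{|R|}\kappa_{|R|}\|\psi_{A\setminus R}\|^2
\le e^{n^2/m}\sum_R\tau^{|R|}\|\psi_{A\setminus R}\|^2=e^{n^2/m}\per B .
\]
Let $P$ be the orthogonal projection on the range of $A^*$, and put $\xi=\|PU^*\|+\|UU^*-I\|$. Both matrices have expected squared Frobenius norm at most $n^2/m$, so $\E\xi\le2n/\sqrt m$. For every $v\in\C^n$,
\[
|v^*(YY^*-B)v|\le2\sqrt\tau\,\|A^*v\|\,\|PU^*v\|+\tau\|UU^*-I\|\,\|v\|^2\le\xi\,v^*Bv .
\]
The permanent is monotone on positive semidefinite matrices, because $\per X=\langle\Phi,X^{\otimes n}\Phi\rangle$ for the normalized symmetrization $\Phi$ of $e_1\otimes\cdots\otimes e_n$. Hence $Z\ge(1-\xi)_+^n\per B$, and $Z/\E Z\ge1-n\xi-n^2/m$. Take expectations.
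\end{proof}

\section{Appendix 2: Squeezed inputs}

Consider Gaussian BosonSampling on $m\ge2$ modes, with any interferometer and squeezing parameters at most $r$. Under \emph{thermal loss}, each output mode is mixed with a thermal mode of mean photon number $\nu>0$, on a beam splitter of transmission $1-\epsilon$. This channel commutes with a phase shift of each mode, so it acts on photon counts as a Markov kernel $s\mapsto y$.

\begin{theorem}
In this model, the three parts of Theorem \ref{t:1} hold with $\epsilon^2$ replaced by
\[
\gamma=\frac{\epsilon\nu}{\nu+2\sinh^2r}.
\]
\end{theorem}

\begin{proof}
Purify the thermal modes, and let $V$ be the resulting isometry from the system to the system and its environment. The channel has the same form in every orthonormal basis of modes, so we work in the basis in which the ideal state $\Psi$ is a product of squeezed vacua.

Fix one such mode, with annihilation operator $a$. Its state is annihilated by $c=\alpha a+\beta a^\dagger$, where $\alpha,\beta$ are real, $\alpha^2-\beta^2=1$ and $|\beta|\le\sinh r$. Its thermal mode $e$ and the purifying mode $f$ are in the state annihilated by
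\[
d_1=\sqrt{1+\nu}\,e-\sqrt\nu\,f^\dagger,\qquad d_2=\sqrt{1+\nu}\,f-\sqrt\nu\,e^\dagger .
\]
Put $\eta=1-\epsilon$. After the beam splitter, the environment holds $f$ and $e'=\sqrt\eta\,e-\sqrt\epsilon\,a$. The operator
\begin{align*}
\Lambda&=\alpha e'+\beta e'^\dagger-\sqrt\eta\Big(\alpha\sqrt{\tfrac\nu{1+\nu}}\,f^\dagger+\beta\sqrt{\tfrac{1+\nu}\nu}\,f\Big)\\
&=-\sqrt\epsilon\,c+\sqrt\eta\Big(\frac{\alpha\,d_1}{\sqrt{1+\nu}}-\frac{\beta\,d_2}{\sqrt\nu}\Big)
\end{align*}
acts on the environment alone, by the first line. By the second line, it is a multiple of the annihilation operator of a mode whose squared overlap with $c$ is
\[
\frac{\epsilon}{\epsilon+\eta\big(\alpha^2/(1+\nu)+\beta^2/\nu\big)}\ \ge\ \frac\epsilon{1+2\beta^2/\nu}\ \ge\ \gamma .
\]

Let $\Pi$ be the projection on the joint vacuum of the $m$ operators $\Lambda$. Let $P_d$ be the projection on the system states with $d$ excitations of the modes $c$ in total. Then $\Pi V\Psi=V\Psi$, and $\Pi$ commutes with every function of the noisy counts. Each excitation avoids the corresponding mode $\Lambda$ independently, with probability at most $1-\gamma$, so
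\[
\|\Pi V\Phi\|^2\le\sum_d(1-\gamma)^d\|P_d\Phi\|^2 .
\]
For bounded $G$ we have
\[
\langle\Phi,(TG)\Psi\rangle=\langle V\Phi,GV\Psi\rangle=\langle\Pi V\Phi,GV\Psi\rangle .
\]
The last step in the proof of Proposition \ref{p:main}, applied to finite partial sums, now gives that proposition with $\theta=1-\gamma$. It extends to square-integrable $G$ by approximation. Finally, $P_0$ is the projection on $\Psi$, and $\operatorname{rank}P_{\le d}=\binom{m+d}d\le m^{2d}$. The proof of Theorem \ref{t:1} used nothing else.
\end{proof}

The bound degenerates as $\nu\to0$, so squeezed inputs under pure loss are not covered.

\end{document}
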